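\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\n}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Cost of Nesting Inexact Direct Search:\\
Lower Bounds for Bilevel and Multilevel Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a smooth true objective, inexact direct search turns a lower-level oracle of accuracy $\varepsilon$ into a point with gradient norm $\mathcal O(\sqrt\varepsilon)$. Under an error bound, the method is then itself an oracle for one more level, so it can be nested. We determine what any method must pay for such a hierarchy. Consider $k$ Lipschitz coupled levels above a blackbox response, whose true objectives have Lipschitz gradients, bounded minimizers and an error bound. With a fixed number (at least two) of variables per level and $\epsilon$ below an absolute constant, the randomized oracle complexity of finding an $\epsilon$-stationary point is
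\[
 2^{k^2/2}\,\ln^k(1/\epsilon)/k!
\]
up to a factor $2^{\mathcal O(k)}$. Nested direct search attains this bound when the oracle is accurate enough. The lower bound holds for strongly convex levels with condition number at most $3$, even if the oracle is exact and returns derivatives of every order. For strongly convex bilevel problems with no bound on third derivatives, dimensions $n_x,n_z\ge2$ and polynomially small $\epsilon$, we obtain the tight bounds $n_xn_z\ln^2(1/\epsilon)$ with lower-level values and $n_x\ln^2(1/\epsilon)$ with all lower-level derivatives.
\end{abstract}

\section{Introduction}

A common way to solve a hierarchical problem is to treat the solver of each level as a blackbox for the level above. Diouane, Kungurtsev, Rinaldi and Zeffiro~\cite{DKRZ} study this approach for the problem
\begin{equation}\label{eq:bo}
 \min_x\ F(x):=f(x,y(x)),\qquad y(x)=\argmin_z g(x,z),
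\end{equation}
when $y(x)$ is available only up to a fixed error $\varepsilon$. If $f$ is bounded below and Lipschitz in $y$, and $\nabla F$ is Lipschitz, their direct search finds a point with $\n{\nabla F}=\mathcal O(\sqrt\varepsilon)$ \cite[Theorem~3.2]{DKRZ}. They build the oracle from a Lipschitz gradient and an error bound for $g(x,\cdot)$ \cite[Proposition~2.1]{DKRZ}. Neither result needs Lipschitz second derivatives.

These two results can be chained. If $F$ also satisfies an error bound, the point found lies within $\mathcal O(\sqrt\varepsilon)$ of the minimizer, and this is the kind of oracle that a further level needs. The price grows quickly, however. Each level asks the next one for twice as many correct digits, and the iteration counts of the levels multiply. With $k$ levels and tolerance $\epsilon$, the product $\prod_{j<k}2^j\ln(1/\epsilon)$ is about $2^{k^2/2}\ln^k(1/\epsilon)$.

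Much of this looks wasteful. Consecutive inner problems are close to each other, so one could warm start them, merge the loops, or use derivatives of the data. We prove that, under assumptions of this type, no method improves on the product by more than a factor $2^{\mathcal O(k)}k!$. That saving is obtained by tying the inner accuracy to the stepsize.

\subsection{Previous Work}

Besides~\cite{DKRZ}, derivative free methods for~\eqref{eq:bo} with inexact lower-level solutions include the trust-region schemes of~\cite{CV,ER}, the linesearch scheme of~\cite{CLL} and the direct search over polytopes of~\cite{PRSV}. The idea of adapting the inner accuracy to the stepsize is taken from~\cite{CV,ER,CLL}. These works give guarantees for particular algorithms. For a single level, the square root loss is familiar from finite differences~\cite{BCCS}, and limits on the admissible noise are usually proved by adding a small bump to a quadratic (see, e.g.,~\cite{LDT}).

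The results closest to ours concern gradient-based methods when both $F$ and $g(x,\cdot)$ are strongly convex. Double loop methods use $\mathcal O(\ln^2(1/\epsilon))$ derivative calls~\cite{GW,JL}. Arbel and Mairal~\cite{AM} reduce this to $\mathcal O(\ln(1/\epsilon))$ by warm starts, with no dependence on the dimension. All three assume Lipschitz second derivatives of $g$. The lower bounds in~\cite{JL}, and the later ones in~\cite{Ji,CJZ}, address the dependence on condition numbers. We are not aware of a lower bound in this literature showing that the logarithms of the two levels multiply, or that the dimension must appear when derivatives are available.

For more levels, gradient methods are given in~\cite{STT} and, for compositions of implicitly defined maps, in~\cite{WM}. Multilevel linear programs are hard for the polynomial hierarchy~\cite{Jer,SC}. Those results concern nonconvex reduced problems and computation time, while ours count oracle calls for strongly convex ones.

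Our proofs borrow several known ideas. Local oracles and minimizers hidden in nested regions go back to~\cite{NY}. A squared logarithm is shown to be necessary for a different nested search, that of Tarski fixed points, in~\cite{EPRY}. Rounding after a random shift is the dithering of~\cite{GS}. Repeated square roots also occur in the error bounds of~\cite{Sturm}.

\subsection{Contributions}

Let level $j$ have $n_j$ variables, let $n=\max_jn_j$, and put
\[
 T_k(\epsilon)=\frac{2^{k^2/2}}{k!}\,\ln^k\frac1\epsilon .
\]
We prove the following under Assumptions~\ref{as:level} and~\ref{as:lip}. The lower bounds on the number of calls require $n_j\ge2$ and $\epsilon$ below an absolute constant.
\begin{itemize}
 \item For fixed $n$, the complexity of $k$-level optimization is $T_k(\epsilon)$ up to a factor $2^{\mathcal O(k)}$, with or without derivatives (Theorems~\ref{th:upper} and~\ref{th:main}). It is therefore superexponential in the number of variables, even for fixed $\epsilon$ and strongly convex levels.
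 \item If $\ln(1/\epsilon)\ge Ck^3\ln n$, the complexity is $n_1\cdots n_kT_k(\epsilon)$ with values and $n_1\cdots n_{k-1}T_k(\epsilon)$ with all derivatives, up to a factor $2^{\mathcal O(k)}$ independent of $n$. Derivatives thus save only the dimension of the innermost level.
 \item For two levels, it follows that the Lipschitz second derivatives assumed in~\cite{AM} cannot be replaced by smoothness of the true objective, which is what~\cite{DKRZ} assumes (Corollary~\ref{co:bilevel}).
 \item The square root loss of~\cite{DKRZ} occurs at every level. For fixed $n$, the best tolerance attainable from an oracle of accuracy $\varepsilon$ has order $\varepsilon^{1/2^k}$ (Theorems~\ref{th:upper} and~\ref{th:floor}).
\end{itemize}
The main result is the lower bound of Theorem~\ref{th:main}. The upper bound uses standard tools.

\section{Background and Preliminaries}

Level $j\in\{1,\dots,k\}$ controls $x_j\in\R^{n_j}$ and has a known objective $f_j(x_1,\dots,x_k,y)$. Below level $k$ there is an unknown response $y(x_1,\dots,x_k)$. We write $x_{\le j}=(x_1,\dots,x_j)$ and $x_{<j}=x_{\le j-1}$. Starting from $Y_k=y$, we define for $j=k,\dots,1$
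\begin{gather*}
 F_j(x_{\le j})=f_j(x_{\le j},Y_j(x_{\le j})),\qquad
 x_j^*=x_j^*(x_{<j})=\argmin_zF_j(x_{<j},z),\\
 Y_{j-1}(x_{<j})=\big(x_j^*,\,Y_j(x_{<j},x_j^*)\big).
\end{gather*}
So $F_j$ is the true objective of level $j$, and $Y_j$ collects all the responses below it. The task is to find an \emph{$\epsilon$-stationary point}, that is, $\hat x$ with $\n{\nabla F_1(\hat x)}\le\epsilon$. The following assumptions are required for every $j$ and every $x_{<j}$, with positive constants.

\begin{assumption}\label{as:level}
The function $F_j(x_{<j},\cdot)$ has an $L$-Lipschitz gradient and a unique minimizer $x_j^*$. Moreover, $\n{x_j^*}\le R$ and $\mu\n{z-x_j^*}\le\n{\nabla_zF_j(x_{<j},z)}$ for all $z$.
\end{assumption}

\begin{assumption}\label{as:lip}
The function $f_j$ is $L_f$-Lipschitz in $(x_{j+1},\dots,x_k,y)$, and $Y_j$ is $L_y$-Lipschitz in $x_j$.
\end{assumption}

An algorithm may be randomized and may query arbitrary points $x=x_{\le k}$. Only oracle calls are counted. A \emph{value oracle of accuracy $\varepsilon$} returns $\tilde y(x)$ with $\n{\tilde y(x)-y(x)}\le\varepsilon$. For $k=1$ this is the oracle of~\cite{DKRZ}. The \emph{local oracle} returns the germ of $y$ at $x$, which determines its exact value and all its derivatives.

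Our lower bounds hold on a small subclass. Let $\be$ denote the last coordinate vector, in any dimension. A \emph{model problem} has scalar $y$ and objectives
\[
 f_j=\tfrac12\n{x_j}^2+\be^\top x_{j+1}\quad(j<k),\qquad f_k=\tfrac12\n{x_k}^2+y .
\]
It must satisfy both assumptions with $\mu=\frac12$, $L=\frac32$, $R=L_f=1$ and $L_y=3$, and also
\begin{equation}\label{eq:model}
 F_j=\tfrac12\n{x_j}^2+P^j(x_{\le j}),\qquad P^j\in C^\infty,\qquad \n{D^2P^j}\le\tfrac12 .
\end{equation}
The Hessian in~\eqref{eq:model} is taken in all the variables $x_{\le j}$. Throughout, the norm of a map or of a derivative is the supremum of its Euclidean operator norm, unless a point is indicated.

\begin{remark}\label{re:model}
In a model problem, querying $y$ is the same as querying $F_k$. For $k=2$ we therefore have problem~\eqref{eq:bo} with a known quadratic $f$ and oracle access to $g=F_2$. If $f_j$ is required to be bounded below, as in~\cite{DKRZ}, its linear term can be truncated at $-1$. This changes none of the true objectives constructed in this paper.
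\end{remark}

\subsection{Algorithm}

Algorithm~\ref{alg} is a direct search that calls itself as its lower-level oracle. It polls along the coordinates and reuses the poll values in a search step along the simplex gradient, in the spirit of~\cite{CuV}. Its parameters are
\begin{gather*}
 \theta=1-\frac{\mu^2}{2L^2},\qquad
 \omega=\min\Big\{\frac12,\ \frac{(1-\theta)LR^2}{8L_f},\ \frac{\mu^2}{4(1+L_y)^2L^2R^2}\Big\},\\
 \alpha_i=R\sqrt{\frac{(1-\theta)\theta^i}{2n}},\qquad \zeta_i=\frac{\omega\theta^i}{n}.
\end{gather*}

\begin{algorithm}[h]
\caption{$\mathrm{DS}(j,x_{<j},\zeta)$, which approximates $Y_{j-1}(x_{<j})$ within $\zeta\in(0,1]$}
\label{alg}
\begin{algorithmic}[1]
\STATE If $j=k+1$, return $\tilde y(x_{\le k})$.
\STATE Set $z_0=0$, and let $I$ be the least integer with $\theta^I\le\omega\zeta^2$.
\FOR{$i=0,\dots,I-1$}
\STATE Define $\tilde F(z)=f_j\big(x_{<j},z,\mathrm{DS}(j+1,(x_{<j},z),\zeta_i)\big)$.
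\STATE \textbf{Poll:} compute $g_l=(\tilde F(z_i+\alpha_i\be_l)-\tilde F(z_i))/\alpha_i$ for each coordinate vector $\be_l$.
\STATE \textbf{Search:} evaluate $\tilde F(z_i-g/L)$.
\STATE Let $z_{i+1}$ minimize $\tilde F$ among these $n_j+2$ points.
\ENDFOR
\STATE Return $\big(z_I,\mathrm{DS}(j+1,(x_{<j},z_I),\zeta_I)\big)$.
\end{algorithmic}
\end{algorithm}

\section{Fixed accuracy oracle}

We first bound the number of calls and the oracle accuracy that Algorithm~\ref{alg} needs. We then introduce our basic construction and use it to show that this accuracy is necessary.

\subsection{Upper bounds}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:level} and~\ref{as:lip} hold, and let $\epsilon\in(0,1]$. There is a constant $C$, depending only on $\mu,L,R,L_f,L_y$, with the following properties.
\begin{enumerate}
 \item If $\varepsilon\le(\epsilon/(Cn))^{2^k}$, Algorithm~\ref{alg} with $j=1$ and $\zeta=\epsilon/\max\{1,L\}$ finds an $\epsilon$-stationary point with at most $C^kn_1\cdots n_k\,T_k(\epsilon/(Cn))$ calls to the value oracle.
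 \item With the local oracle, $C^kn_1\cdots n_{k-1}\,T_k(\epsilon/(Cn))$ calls suffice.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a call at level $j\le k$ whose recursive calls meet their accuracies. Write $F=F_j(x_{<j},\cdot)$ and $G(z)=F(z)-F(x_j^*)$. As in~\cite{KNS}, Assumption~\ref{as:level} gives $\mu\le L$ and
\begin{equation}\label{eq:pl}
 \frac{2\mu^2}{L}G(z)\le\mu^2\n{z-x_j^*}^2\le\n{\nabla F(z)}^2\le2LG(z).
\end{equation}
At iteration $i$ we have $|\tilde F-F|\le L_f\zeta_i\le L\alpha_i^2/4$. Hence each coordinate of $g-\nabla F(z_i)$ is at most $L\alpha_i$ in absolute value. By the descent lemma and~\eqref{eq:pl},
\[
 G(z_{i+1})\le G(z_i)-\frac{\n{\nabla F(z_i)}^2}{2L}+\frac{\n{g-\nabla F(z_i)}^2}{2L}+\frac{L\alpha_i^2}2
 \le(2\theta-1)G(z_i)+nL\alpha_i^2 .
\]
By induction $G(z_i)\le\frac12LR^2\theta^i$, and so $\n{z_I-x_j^*}\le(LR/\mu)\theta^{I/2}$. The error of the output is at most $(1+L_y)\n{z_I-x_j^*}+\zeta_I\le\zeta$.

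Let $A=(\omega\theta)^{-2}$, $b(\zeta)=\ln(An/\zeta)$ and $\eta=\ln(1/\theta)$. The numbers $b(\zeta_i)$ are positive and increase in steps of $\eta$. Since $\theta^I>\theta\omega\zeta^2$, we have $b(\zeta_I)\le2b(\zeta)-\eta$. Thus $b$ at most doubles from one level to the next, and every accuracy requested from the oracle is at least $(\zeta/(An))^{2^k}$. This is at least $\varepsilon$ for a suitable $C$, so all calls meet their accuracies and the output is $\epsilon$-stationary.

For every integer $\gamma\ge0$,
\[
 \sum_{i=0}^Ib(\zeta_i)^\gamma\le\frac1\eta\int_0^{2b(\zeta)}t^\gamma\,dt
 =\frac{2^{\gamma+1}}{\eta(\gamma+1)}\,b(\zeta)^{\gamma+1}.
\]
Each $i$ accounts for at most $3n_j$ recursive calls. Using this inequality for $\gamma=0,\dots,k-1$ bounds the number of oracle calls by $(3/\eta)^kn_1\cdots n_k2^{k(k+1)/2}b(\zeta)^k/k!$. This proves point~1.

For point~2, one local call determines $\nabla_zF_k$. At level $k$ we then take $z_{i+1}=z_i-\nabla F(z_i)/L$, and the same analysis applies with one call per iteration.
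\end{proof}

\subsection{Lower bound on the accuracy}\label{s:floor}

From now on, $C$ and $c$ denote positive absolute constants. Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $1$ for $\n u\le\frac12$ and to $0$ for $\n u\ge1$. We use the same profile in every dimension, so its first two derivatives are bounded by absolute constants. We fix a small absolute constant $\lambda\le\frac1{10}$, chosen in the next proof, and set
\[
 q=\lambda e^{-12}/40,\qquad r_s=q^s .
\]
The next lemma moves the minimizer of $\frac12\n z^2$ by a sequence of ever smaller steps. Each step can be seen only near the point reached by the previous ones.

\begin{lemma}\label{l:plant}
Let $a_s:\R^d\to\R^\nu$, for $1\le s_0\le s\le s_1$, be smooth maps with
\begin{equation}\label{eq:adm}
 \n{a_s}\le\lambda,\qquad\sum_sr_s\n{Da_s}\le\lambda,\qquad\sum_sr_s^2\n{D^2a_s}\le\lambda .
\end{equation}
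Define $c_s=\sum_{t<s}r_ta_t$ and $P'=\sum_sP'_s$, where
\[
 P'_s(x,z)=-r_s\,\chi\Big(\frac{z-c_s(x)}{r_s}\Big)\,a_s(x)^\top(z-c_s(x)).
\]
\begin{enumerate}
 \item If $\n{z-c_{s+1}(x)}\le2r_{s+1}$, then $\n{z-c_s(x)}<r_s/2$.
 \item We have $\n{D^iP'_s}\le r_s^{2-i}$ for $i=0,1,2$, and $\n{D^2P'}\le\frac12$.
 \item The unique minimizer of $z\mapsto\frac12\n z^2+P'(x,z)$ is $c_{s_1+1}(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Point~1 follows from $2q+\lambda<\frac12$.

By~\eqref{eq:adm}, $\n{Dc_s}\le\lambda$, $\n{D^2c_s}\le\lambda/r_s$ and $\n{D^ia_s}\le\lambda r_s^{-i}$. The map $u=(z-c_s(x))/r_s$ therefore satisfies $\n{D^iu}\le2r_s^{-i}$ for $i=1,2$. Since $P'_s=-r_s^2a_s^\top\chi(u)u$, we get $\n{D^iP'_s}\le C\lambda r_s^{2-i}$, with $C$ independent of $\lambda$ and $q$.

Fix $(x,z)$, and let $t$ be the first index with $\n{z-c_t(x)}\ge r_t/2$, or $t=s_1+1$ if there is none. By point~1, the terms with $s>t$ vanish near $(x,z)$. Each term with $s<t$ equals $-r_sa_s^\top(z-c_s)$ near $(x,z)$, so its Hessian there has norm at most
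\[
 r_s^2\n{D^2a_s}+4r_s\n{Da_s}+\lambda r_s\n{D^2c_s}.
\]
Moreover, $\sum_sr_s\n{D^2c_s}\le\sum_l r_l\n{D^2a_l}\sum_{s>l}r_s\le\lambda$. Adding the term $s=t$ gives $\n{D^2P'}\le(6+C)\lambda$. Point~2 follows once $\lambda$ is small enough.

Finally, all the cutoffs equal $1$ near $z=c_{s_1+1}(x)$. The gradient in $z$ at this point is $z-\sum_sr_sa_s(x)=0$, and the function is strongly convex by point~2.
\end{proof}

\begin{lemma}\label{l:stack}
Let $P^0$ be a constant. For $j=1,\dots,k$, let $P^j$ be a function $P'$ given by Lemma~\ref{l:plant} with $(x,z)=(x_{<j},x_j)$ and $\be^\top c_{s_1+1}=P^{j-1}$. Let $\lambda_j$ be the corresponding value of $\sum_sr_s\n{Da_s}$. If $\sum_j\lambda_j\le\frac12$, then $y=P^k$ defines a model problem with $\be^\top x_1^*=P^0$.
\end{lemma}

\begin{proof}
Backward induction gives~\eqref{eq:model} and $\be^\top x_j^*=P^{j-1}$. Since $\n{x_j^*}\le\lambda\sum_sr_s\le1$, Assumption~\ref{as:level} follows. The map $x_j^*$ is $\lambda_j$-Lipschitz and $y$ is $2q$-Lipschitz. So $Y_j$ has Lipschitz constant at most $(1+2q)\prod_l(1+\lambda_l)\le3$.
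\end{proof}

The simplest use of these lemmas takes one step per level. Given an integer $m\ge2$ and a sign $\sigma$, let $m_j=2^j(m-1)+1$ and $P^0=\sigma r_m^2$. We define $P^j$ by Lemma~\ref{l:plant} with the single index $s=m_j=2m_{j-1}-1$ and $a_s=P^{j-1}\be/r_s$. Then
\begin{equation}\label{eq:square}
 \n{D^iP^j}\le r_{m_j}^{2-i},\qquad i=0,1,2 .
\end{equation}
Indeed, if~\eqref{eq:square} holds for $j-1$, the three quantities in~\eqref{eq:adm} are at most $q$, and the lemma gives~\eqref{eq:square} for $j$. Also $\sum_j\lambda_j\le\sum_jr_{m_{j-1}}\le q$. We call $P^0,P^1,\dots$ the \emph{squaring sequence}.

\begin{theorem}\label{th:floor}
Let $\varepsilon\in(0,1)$. For every algorithm, with any number of calls, there are a model problem and a value oracle of accuracy $\varepsilon$ for which the output satisfies $\n{\nabla F_1(\hat x)}\ge\frac12q^4\varepsilon^{1/2^k}$ with probability at least $\frac12$.
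\end{theorem}

\begin{proof}
Take the least $m\ge2$ with $q^{2(m-1)}\le\varepsilon^{1/2^k}$, so that $q^{2m}\ge q^4\varepsilon^{1/2^k}$. By~\eqref{eq:square}, the squaring sequence has $|P^k|\le\varepsilon$. The oracle $\tilde y\equiv0$ is thus admissible for both signs. The two minimizers are $x_1^*=\pm q^{2m}\be$, so for one sign $\n{\hat x-x_1^*}\ge q^{2m}$ with probability at least $\frac12$. The error bound concludes the proof.
\end{proof}

\section{Exact oracles}

We now bound the number of calls. At each level, the last coordinate of the minimizer will carry the objective of the level above. The other coordinates will be random, so that the minimizer has to be located one scale at a time.

The mechanism is as follows. To make progress at scale $r_m$, the upper level needs a value of size $r_m^2=r_{2m}$, and this value becomes visible only at scale $r_{2m}$ of the lower level. A warm start from distance $r_m$ skips only the first $m$ scales. Each evaluation at scale $r_m$ should therefore cost a new search through the scales between $r_m$ and $r_{2m}$. Lemma~\ref{l:reduce} makes this precise for arbitrary algorithms.

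\subsection{A single scale}

We need a partition of unity with small overlap. For $d\ge1$, let $W=\bigcup_{i=0}^d(\mathbb Z^d+\frac i{d+1}\mathbf 1)$. We call $w\in W$ \emph{active} at $x$ if $\n{x-w}_\infty<\frac12$. At most $d+1$ points are active at $x$. One of them satisfies $\n{x-w}_\infty\le\frac12-\frac1{2(d+1)}$, because each coordinate of $x$ rules out at most one of the $d+1$ lattices.

Let $\psi_w$ be a product of one-dimensional bumps that equals $1$ on this smaller cube and is compactly supported in the larger open one. Put $\beta_w=\psi_w/(\sum_{w'}\psi_{w'}^2)^{1/2}$. The denominator is at least $1$, so for all $x$ and $i=0,1,2$
\begin{equation}\label{eq:pu}
 \sum_w\beta_w(x)^2=1,\qquad
 \sum_w\big(\n{D^i\beta_w(x)}+\n{D^i(\beta_w^2)(x)}\big)\le(2d+2)^C .
\end{equation}
For $d=0$, the set $W$ is a single active point and $\beta_w=1$.

Let the \emph{keys} $v_w$ be independent standard Gaussian vectors in $\R^p$, $p\ge1$, and let
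\[
 \xi(x)=p^{-1/2}\sum_w\beta_w(x)v_w .
\]
A \emph{test} is a pair $(x,u)\in\R^d\times\R^p$. Its verdict is \emph{large} if $\n{\xi(x)}\ge5$. It is \emph{near} if it is not large and $\n{\xi(x)-u}\le e^{-12}$. In both cases the test is a \emph{hit} and reveals $\xi(x)$. Otherwise it is a \emph{miss} and reveals only the verdict and $u^\top\xi(x)$.

Two tests are linked if some $w$ is active at both. The connected components of this relation are called \emph{clusters}. The next lemma says that each cluster with a hit costs about $p$ misses.

\begin{lemma}\label{l:field}
Consider an adaptive strategy that makes a bounded number of tests. Let $M$ be the number of misses, and let $H$ be the number of final clusters containing a hit. Then $\E H\le5\,\E M/p$. If every test also reveals its active keys, then $\E H\le2\,\E M$.
\end{lemma}

\begin{proof}
We may assume that the strategy is deterministic. Call a test \emph{new} if its cluster, at the time the test is made, contains no earlier hit. Let $B$ be the number of new hits, so that $H\le B$. When a new hit occurs, all the other tests in its cluster are new misses. The clusters of different new hits, each taken at the time of the hit, are disjoint.

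We compare the true run with an auxiliary one, in which the verdict of each new test is drawn uniformly from the three possibilities. The strategy is extended arbitrarily to inconsistent answers. In the auxiliary run we observe $u^\top\xi(x)$ at new tests declared to be misses, and $\xi(x)$ at all other tests. Tests that are not new receive their true verdict.

All these observations are linear forms in the keys, chosen on the basis of earlier observations and independent draws. Given the past, the keys are therefore standard Gaussian on the orthogonal complement of the observed forms. We orthonormalize the forms in order, skipping dependent ones. Their values $g_1,g_2,\dots$ are each standard normal given the past. Forms from different current clusters involve different keys and are orthogonal.

Let $J\le M+B$ be the number of new tests in the true run. Given the keys, the auxiliary run reproduces the true one with probability $3^{-J}$. If $Z\ge0$ is a function of the keys and the run with mean at most $1$ in the auxiliary run, then $\E[3^{-J}Z]\le1$ in the true run. Jensen's inequality gives
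\begin{equation}\label{eq:jensen}
 \E\ln Z\le\ln3\ \E[M+pB].
\end{equation}
We now split the new hits into three groups.

\emph{Near hits preceded by fewer than $p/2$ tests in their cluster.} Let $B_1$ be their number. The vectors $u$ of those earlier tests have an orthogonal complement of dimension greater than $p/2$. In the auxiliary run, the projection $G$ of $\sqrt p\,\xi(x)$ on this complement is standard Gaussian given the past. For every vector $a$, Markov's inequality gives
\[
 \Pr\big(\n{G-a}^2\le pe^{-24}\big)\le e^p\,\E\exp(-e^{24}\n{G-a}^2)\le e^p(1+2e^{24})^{-p/4}\le e^{-5p}.
\]
We can thus take for $Z$ the product of $e^{5p}\,\mathbf 1\{\n{\xi(x)-u}\le e^{-12}\}$ over these hits. In the true run $\ln Z=5pB_1$, and~\eqref{eq:jensen} yields $\E B_1\le\frac14\E[M/p+B]$.

\emph{Large hits.} Let $B_2$ be their number. Take for $Z$ the product of $2^{-1/2}e^{g_i^2/4}$ over the values $g_i$ produced at new tests. Each factor has conditional mean $1$ in the auxiliary run, and the true run has at most $M+pB$ factors. The coordinates of $\sqrt p\,\xi(x)$ are orthonormal forms in the span of the forms of the cluster. By Bessel's inequality, the cluster of a large hit contributes at least $25p$ to $\sum_ig_i^2$. So~\eqref{eq:jensen} gives
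\[
 \tfrac{25}4\,p\,\E B_2\le\big(\tfrac12\ln2+\ln3\big)\E[M+pB],
\]
and hence $\E B_2\le\frac14\E[M/p+B]$.

\emph{Remaining new hits.} Each has at least $p/2$ misses in its cluster, so there are at most $2M/p$ of them.

Adding the three bounds gives $\E B\le5\,\E M/p$.

Suppose now that tests reveal their active keys. A test linked to no earlier test has $\xi(x)\sim\mathcal N(0,I/p)$ given the past. It is a hit with probability at most $e^{-5p}+\frac1{25}\le\frac12$, so the expected number of such hits is at most $\E M$. Every final cluster either starts with such a hit or contains a miss. This proves the second claim.
\end{proof}

\subsection{A single level}

Fix integers $m_*\ge4$ and $N\ge1$. A \emph{layered function} of height $S\ge m_*$ on $\R^d$ is a sum $P=\sum_{m=m_*}^SP_m$ of smooth functions, together with a \emph{depth} $\tau:\R^d\to\{m_*-1,\dots,S\}$, such that
\[
 \n{D^iP_m}\le r_m^{2-i}\quad(i=0,1,2),\qquad P_m(x)=0\ \text{ if }m>\tau(x).
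\]
A \emph{probe} $(x,m)$, with $m_*\le m\le S$, returns $P_t(x)$ for all $t\le m$ and says whether $\tau(x)\le m$. If so, the probe is \emph{complete}, and all the layers at $x$ are then known. For an integer $\gamma\ge0$, the \emph{$\gamma$-cost} of a complete probe is $(\tau(x)-2)^\gamma$. Other probes are free.

A \emph{player} is a randomized strategy that makes probes and outputs a sign. Whatever the answers, it uses at most $N$ distinct points. It never probes $(x,m)$ after a complete probe at $x$, or after a probe $(x,m')$ with $m'\ge m$. In particular, it makes at most $N$ complete probes. We write $\mathrm{cost}_\gamma$ for its total $\gamma$-cost.

We now hide a layered function $P$ in the minimizer of a new level with $p+1\ge2$ variables. Let $\Lambda$ satisfy
\begin{equation}\label{eq:Lambda}
 \Lambda\ge\max\{C_1k,\ N,\ 2S,\ (2d+2)^{C_1}\},\qquad r_{m_*}\le\Lambda^{-32},
\end{equation}
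where $C_1\ge1/q$ is a sufficiently large absolute constant. For $m_*\le s\le2S$, put
\[
 \ell_s=\Lambda^5r_s,\qquad h_s=\Lambda^{-2}r_s .
\]
Draw independent standard Gaussian keys $v_{s,w}\in\R^p$ and independent uniform variables $U_{s,m,w}\in[0,1)$. Let $\bar v_{s,w}=v_{s,w}$ if $\n{v_{s,w}}\le\Lambda^2\sqrt p$, and $\bar v_{s,w}=0$ otherwise. Define
\begin{gather*}
 \bar\xi_s(x)=p^{-1/2}\sum_w\beta_w(x/\ell_s)\,\bar v_{s,w},\qquad
 Q_{s,m,w}=h_s\Big\lfloor\frac{P_m(\ell_sw)}{h_s}+U_{s,m,w}\Big\rfloor,\\
 \pi_s(x)=\sum_{m_*\le m\le s/2}\ \sum_w\beta_w(x/\ell_s)^2\,Q_{s,m,w},\qquad \pi_{2S+1}=P,\\
 a_s=\Big(\frac\lambda{20}\,\chi(\bar\xi_s/10)\,\bar\xi_s,\ \ \frac{\pi_{s+1}-\pi_s}{r_s}\Big)\in\R^p\times\R .
\end{gather*}
The maps $\pi_s$ approximate $P$ using only rounded samples. This is what prevents their derivatives from revealing $\nabla P$.

\begin{lemma}\label{l:lift}
Let~\eqref{eq:Lambda} hold. For every outcome of the random variables, the maps $a_{m_*},\dots,a_{2S}$ satisfy~\eqref{eq:adm}. Moreover, $\sum_sr_s\n{Da_s}\le\lambda/k$ and $\be^\top c_{2S+1}=P$.
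\end{lemma}

\begin{proof}
In this proof $i\in\{1,2\}$. The first block of $a_s$ has norm at most $\lambda/2$. By~\eqref{eq:pu}, $\n{D^i\bar\xi_s}\le\Lambda^3\ell_s^{-i}$, so the $i$th derivative of this block has norm at most $C\Lambda^{-2}r_s^{-i}$.

If $w$ is active at $x/\ell_s$, then $\n{x-\ell_sw}\le\Lambda^6r_s$. Hence
\[
 |Q_{s,m,w}-P_m(x)|\le h_s+r_m\Lambda^6r_s\le2h_s .
\]
It follows that $|\pi_s-\sum_{m\le s/2}P_m|\le r_s/\Lambda$, which also holds for $s=2S+1$. Passing from $s$ to $s+1$ adds at most the layer $m=(s+1)/2$, which is bounded by $r_{s+1}$. The second block of $a_s$ is therefore bounded by $q+2/\Lambda\le\lambda/2$.

Since $\sum_wD^i(\beta_w^2)=0$, we may subtract the number $P_m(x)$ from every $Q_{s,m,w}$ when computing $D^i\pi_s(x)$. This gives $\n{D^i\pi_s}\le2Sh_s\Lambda\ell_s^{-i}\le\Lambda^{-5}r_s^{1-i}$ for $s\le2S$. The last bound also holds for $s=2S+1$, because $\n{DP}\le2r_{m_*}$ and $\n{D^2P}\le S$.

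Altogether $r_s^i\n{D^ia_s}\le C\Lambda^{-2}$. There are at most $\Lambda$ indices, so both sums in~\eqref{eq:adm} are at most $C/\Lambda\le\lambda/k$. The last claim follows by telescoping, since $\pi_{m_*}=0$.
\end{proof}

The function $P'$ obtained from these maps by Lemma~\ref{l:plant} is called the \emph{lift} of $P$. Its depth $\tau'(x,z)$ is the largest $s\in\{m_*,\dots,2S\}$ with $\n{z-c_s(x)}\le2r_s$, or $m_*-1$ if there is none. By Lemma~\ref{l:plant}, the indices with this property form an initial segment, and $P'$ is a layered function of height $2S$.

The next lemma is the main step. It removes one level and raises the exponent of the cost by one.

\begin{lemma}\label{l:reduce}
Let~\eqref{eq:Lambda} hold. Let $P$ be a random layered function of height $S$, and let $\sigma$ be a random sign that may depend on it. Let $P'$ be the lift of $P$, built with variables independent of $(P,\sigma)$. For every player $\mathcal A'$ for $P'$ there is a player $\mathcal A$ for $P$ such that, for every $\gamma\ge0$,
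\begin{align}
 \Pr(\mathcal A\text{ outputs }\sigma)&\ge\Pr(\mathcal A'\text{ outputs }\sigma)-\frac3\Lambda-\frac{5N}S,\label{eq:succ}\\
 \E\,\mathrm{cost}_{\gamma+1}(\mathcal A)&\le\frac{20(\gamma+1)}{2^{\gamma+1}\,p}
 \Big(\E\,\mathrm{cost}_\gamma(\mathcal A')+\frac{3N(2S)^\gamma}\Lambda\Big).\label{eq:cost}
\end{align}
If the probes of $\mathcal A'$ return the germs of the layers, the same holds with $p$ replaced by $1$ in~\eqref{eq:cost}. In both cases $\mathcal A$ uses only values.
\end{lemma}

\begin{proof}
\emph{Step 1: the simulation.} The player $\mathcal A$ draws the variables $v$ and $U$ itself, runs $\mathcal A'$, and copies its output. To answer a probe $((x,z),\bar s)$, it goes through $t=m_*,m_*+1,\dots$, starting from $c_{m_*}=0$. For each $t$ it applies the first of these rules that fits.
\begin{itemize}
 \item If $\n{z-c_t(x)}>2r_t$, it reports a complete probe of depth $t-1$.
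 \item If $t=\bar s+1$, it reports a probe that is not complete.
 \item If $t=2S$, it \emph{aborts} and outputs $+1$.
 \item Otherwise it \emph{visits} layer $t$, which means computing $a_t(x)$, $P'_t(x,z)$ and $c_{t+1}(x)$.
\end{itemize}
These computations involve only active indices $w$, and the same data determine the germs.

The player makes two substitutions. It uses $v$ in place of $\bar v$, and a stored surrogate $\tilde Q$ in place of $Q$. The sample $Q_{s,m,w}$ is first needed during a visit of layer $s-1$, at some $x$ for which $w$ is active at $x/\ell_s$. At that moment $\mathcal A$ looks for a point $x'$ at which its earlier probes have revealed $P_m(x')$ and such that
\[
 \n{x'-x}\le\rho_{s,m}:=\Lambda^{-7}r_s/r_m .
\]
If there is none, it makes the probe $(x,m)$ and takes $x'=x$. It then stores
\[
 \tilde Q_{s,m,w}=h_s\lfloor P_m(x')/h_s+U_{s,m,w}\rfloor .
\]
It makes no other probes, so it obeys the rules for a player.

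\emph{Step 2: the substitutions rarely matter.} Given $P$ and the run before its first use, $U_{s,m,w}$ is still uniform. The conditional probability that $\tilde Q_{s,m,w}\ne Q_{s,m,w}$ is therefore at most
\[
 \frac{|P_m(x')-P_m(\ell_sw)|}{h_s}\le\frac{r_m(\rho_{s,m}+\Lambda^6r_s)}{h_s}\le2\Lambda^{-5}.
\]
Similarly, a key used for the first time has $v\ne\bar v$ with probability at most $\Lambda^{-4}$, by Markov's inequality. The run uses at most $2S^2N(d+1)\le\Lambda^4$ samples and $2SN(d+1)\le\Lambda^3$ keys. So, except with probability $3/\Lambda$, the simulated run agrees with the true run of $\mathcal A'$ on $P'$ until it ends or aborts.

\emph{Step 3: visits are tests.} Fix $t<2S$ and condition on all the randomness except the keys $(v_{t,w})_w$. Let $\xi$ be the field of Lemma~\ref{l:field} built from these keys. We regard a visit of layer $t$ as the test $(x/\ell_t,u)$, where $u$ consists of the first $p$ coordinates of $20(z-c_t(x))/(\lambda r_t)$.

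After a hit, the revealed vector $\xi(x/\ell_t)$ is all that the simulation needs from these keys. After a miss, the first block of $a_t(x)$ is $\frac\lambda{20}\xi(x/\ell_t)$, and
\[
 \n{z-c_{t+1}(x)}\ge\frac{\lambda r_t}{20}\,\n{u-\xi(x/\ell_t)}>2r_{t+1}.
\]
The probe is then reported complete with depth $t$, and $P'_t(x,z)$ depends on these keys only through $u^\top\xi(x/\ell_t)$. The simulation is thus a strategy as in Lemma~\ref{l:field}. Writing $H_t$ and $M_t$ for its counts, we get $\E H_t\le5\,\E M_t/p$. If germs are returned, the second part of Lemma~\ref{l:field} gives the same bound with $p$ replaced by $1$.

Each miss ends a different complete probe, so $\sum_tM_t\le N$. An abort requires a hit in each of $2S-m_*\ge S$ layers. Its probability is at most $\sum_t\E H_t/S\le5N/S$. Together with Step~2, this proves~\eqref{eq:succ}.

The sum $\sum_t(t-2)^\gamma M_t$ never exceeds $N(2S)^\gamma$. When the two runs agree, it is at most $\mathrm{cost}_\gamma(\mathcal A')$. Hence
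\begin{equation}\label{eq:H}
 \sum_t(t-2)^\gamma\,\E H_t\le\frac5p\Big(\E\,\mathrm{cost}_\gamma(\mathcal A')+\frac{3N(2S)^\gamma}\Lambda\Big).
\end{equation}

\emph{Step 4: charging the complete probes.} Consider a complete probe $(x,m)$ of $\mathcal A$, made in order to define $\tilde Q_{s,m,w}$. Then $s\ge2m$, and the current probe of $\mathcal A'$ has produced hits in all the layers $m_*,\dots,s-2$. For each $t$ with
\[
 s-2-\lfloor m/2\rfloor\le t\le s-2,
\]
we charge $(t-2)^\gamma$ to the final cluster of layer $t$ that contains this hit. These indices are at least $3m/2-2\ge m_*$.

No cluster is charged twice. Indeed, a cluster of layer $t$ contains at most $N$ distinct points $x$. In the original coordinates its diameter is at most
\[
 N\sqrt d\,\ell_t\le\Lambda^7r_t\le\Lambda^7q^{-2-m/2}r_s\le\rho_{s,m},
\]
where we used $q^{m/2}\le\Lambda^{-16}$ and $q^{-2}\le\Lambda^2$. Suppose that an earlier complete probe of $\mathcal A$, at a point $x'$, charged the same cluster. Then $\n{x'-x}\le\rho_{s,m}$ and all the layers at $x'$ were known. So the probe $(x,m)$ would not have been made.

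Since $s\ge2m$, the total charge of the probe $(x,m)$ is at least
\[
 \sum_{i=2m-4-\lfloor m/2\rfloor}^{2m-4}i^\gamma\ \ge\ \int_{\frac34(2m-4)}^{2m-4}u^\gamma\,du\ \ge\ \frac{2^{\gamma+1}}{4(\gamma+1)}\,(m-2)^{\gamma+1}.
\]
Its $(\gamma+1)$-cost is at most $(m-2)^{\gamma+1}$. Therefore
\[
 \mathrm{cost}_{\gamma+1}(\mathcal A)\le\frac{4(\gamma+1)}{2^{\gamma+1}}\sum_t(t-2)^\gamma H_t ,
\]
and~\eqref{eq:cost} follows from~\eqref{eq:H}.
\end{proof}

\subsection{All levels}

Applying Lemma~\ref{l:reduce} once per level gives the lower bound.

\begin{theorem}\label{th:main}
There are absolute constants $\epsilon_0,c,C_0>0$ with the following property. Let $k\ge1$, $2\le n_j\le n$ for all $j$, and $0<\epsilon\le\epsilon_0$. Suppose that a randomized algorithm makes at most $N$ calls and, on every model problem with these dimensions, finds an $\epsilon$-stationary point with probability at least $\frac23$.
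\begin{enumerate}
 \item If $\ln(1/\epsilon)\ge C_0k^3\ln n$, then
 \begin{align*}
  N&\ge c^k\,n_1\cdots n_k\,T_k(\epsilon)&&\text{for the value oracle, even with }\varepsilon=0,\\
  N&\ge c^k\,n_1\cdots n_{k-1}\,T_k(\epsilon)&&\text{for the local oracle.}
 \end{align*}
 \item For every $\epsilon\le\epsilon_0$ and both oracles, $N\ge c_n^k\,T_k(\epsilon)$, where $c_n>0$ depends only on $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b=\ln(1/\epsilon)$, and let $m$ be the largest integer with $q^{2m}>2\epsilon$. For $\epsilon_0$ small we have $4\le m\le b$ and $m-2\ge c_0b$, with $c_0>0$ absolute. Let $j_0\ge0$ be the least integer such that
\[
 \bar b:=2^{j_0}b\ge C_0k^3\ln n .
\]
In point~1 we have $j_0=0$. If $j_0\ge k$, then $k$ and $b$ are bounded in terms of $n$, and point~2 reduces to $N\ge1$. This holds because no point is $\epsilon$-stationary for both signs of the squaring sequence. We may thus assume that $k'=k-j_0\ge1$.

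Put $m_*=2^{j_0}(m-1)+1$, so that $c_0\bar b\le m_*-2$ and $m_*\le\bar b$. Let $p_j=n_j-1$, except that $p_k=1$ for the local oracle. We claim that
\begin{equation}\label{eq:claim}
 N\ge\frac1{10}\cdot\frac{2^{k'(k'+1)/2}}{40^{k'}\,k'!}\,(m_*-2)^{k'}\prod_{j>j_0}p_j .
\end{equation}
The right-hand side is at most $X=(2^kn\bar b)^k$, so we may assume that $1\le N\le X$.

\emph{Parameters.} Take $S=\lceil100kX\rceil$ and $\Lambda=X^{C_2k}$. For a large absolute constant $C_2$, the first condition in~\eqref{eq:Lambda} holds for all heights up to $2^kS$ and all $d\le nk$. We can also ensure that
\begin{equation}\label{eq:slack}
 \Lambda\ge100k,\qquad \Lambda\ge3\,(2^kS)^k(2^kn)^k .
\end{equation}
We have $\ln\Lambda=C_2k^2(k\ln2+\ln n+\ln\bar b)$ and $\bar b\ge C_0k^3\ln n$. So $\ln\Lambda/\bar b$ tends to $0$ as $C_0\to\infty$, uniformly in the other parameters. Since $m_*\ge c_0\bar b$, the second condition in~\eqref{eq:Lambda} holds for a large absolute constant $C_0$.

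\emph{The instance.} Draw a uniform sign $\sigma$, and let $P^0,\dots,P^{j_0}$ be the squaring sequence for $m$ and $\sigma$. By~\eqref{eq:square}, we may view $P^{j_0}$ as a layered function of height $S$ with the single nonzero layer $m_*$ and with $\tau\equiv m_*$. For $j>j_0$, let $P^j$ be the lift of $P^{j-1}$ with $n_j$ new variables.

We have $\sum_j\lambda_j\le q+\lambda\le\frac12$ by Lemma~\ref{l:lift}. By Lemma~\ref{l:stack}, every outcome is a model problem with $\be^\top x_1^*=\sigma q^{2m}$. An $\epsilon$-stationary point is within $2\epsilon<q^{2m}$ of $x_1^*$, so its last coordinate has sign $\sigma$.

\emph{Removing the levels.} An oracle call is a probe of $P^k$ with the largest index. After repeated calls are skipped, the algorithm is a player for $P^k$. Its $0$-cost is at most $N$, and it outputs $\sigma$ with probability at least $\frac23$. Define
\[
 K_0=N,\qquad K_{\gamma+1}=\frac{40(\gamma+1)}{2^{\gamma+1}p_{k-\gamma}}\,K_\gamma\qquad(0\le\gamma<k').
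\]
Then $K_\gamma\ge N(2^kn)^{-k}$, so by~\eqref{eq:slack} the additive term in~\eqref{eq:cost} is at most $K_\gamma$. By induction, Lemma~\ref{l:reduce} gives a player for $P^{k-\gamma}$ with expected $\gamma$-cost at most $K_\gamma$, for every $\gamma\le k'$. For the local oracle, the version with germs is used in the first step only.

The last of these players faces $P^{j_0}$. It outputs $\sigma$ with probability at least
\[
 \tfrac23-k\,(3/\Lambda+5N/S)\ge0.58 .
\]
Until its first probe, its behavior is independent of $\sigma$. It must therefore make a probe with probability at least $\frac1{10}$. That probe is complete and has $k'$-cost $(m_*-2)^{k'}$. Thus $K_{k'}\ge\frac1{10}(m_*-2)^{k'}$, which is~\eqref{eq:claim}.

\emph{Conclusion.} Point~1 is~\eqref{eq:claim} with $j_0=0$, because $n_j-1\ge n_j/2$. In general, the identity $k'^2/2+j_0k'=k^2/2-j_0^2/2$ and~\eqref{eq:claim} give
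\[
 N\ge c^k\,T_k(\epsilon)\,\bar b^{-j_0}.
\]
If $j_0>0$, then $\bar b<2C_0k^3\ln n$ and $j_0\le\log_2\bar b$. For fixed $n$ this gives $\bar b^{j_0}=\exp(\mathcal O(\ln^2(2k)))\le2^{\mathcal O(k)}$, which proves point~2.
\end{proof}

Together with Theorem~\ref{th:upper}, this determines the cost of adding levels at a fixed tolerance.

\begin{corollary}\label{co:depth}
Fix $\epsilon\le\epsilon_0$ and let $n_j=2$ for all $j$. For the exact value oracle and for the local oracle, the randomized complexity of finding an $\epsilon$-stationary point of a model problem is
\[
 2^{\,k^2/2-k\log_2k+\mathcal O(k)} .
\]
\end{corollary}

For comparison, $2^{\mathcal O(k)}$ evaluations on a net suffice to minimize any $1$-Lipschitz function on the unit ball of $\R^{2k}$ to a fixed tolerance. A hierarchy of well conditioned convex problems in the plane thus needs more calls than global optimization in the same total dimension.

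Taking $k=2$ and using Remark~\ref{re:model}, we return to problem~\eqref{eq:bo}.

\begin{corollary}\label{co:bilevel}
Let $n_x,n_z\ge2$ and $\epsilon\le\max\{n_x,n_z\}^{-C}$, for a large absolute constant $C$. Consider the problems~\eqref{eq:bo} given by model problems with $k=2$. Here $f(x,z)=\frac12\n x^2+\be^\top z$, the functions $g$ and $F$ are $C^\infty$ with $\frac32$-Lipschitz gradients, and $g(x,\cdot)$ and $F$ are $\frac12$-strongly convex. The randomized complexity of finding an $\epsilon$-stationary point is
\begin{enumerate}
 \item $\Theta(n_xn_z\ln^2(1/\epsilon))$ if a call returns the value of $g$;
 \item $\Theta(n_x\ln^2(1/\epsilon))$ if a call returns the value and all the derivatives of $g$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds are point~1 of Theorem~\ref{th:main}. The upper bounds follow from Theorem~\ref{th:upper}, whose second method uses only values and gradients.
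\end{proof}

\section{Conclusion}

Under the assumptions that allow inexact direct search to be nested, the nested method with stepsize dependent accuracy is optimal up to a constant factor per level. This holds for at least two variables per level, in fixed dimension for all small tolerances and in any dimension when $\ln(1/\epsilon)\ge C_0k^3\ln n$. For two levels, gradient descent below and direct search above is optimal in this range even when all derivatives of the data are available.

The hard instances depend on $\epsilon$, and their third derivatives are not uniformly bounded. By~\cite{AM}, the latter is unavoidable already for two levels. We have not determined the dependence on the condition numbers, and our results do not address the nonsmooth guarantees or the nonconvex $\epsilon^{-2}$ rate of~\cite{DKRZ}. The case of one variable per level also remains open, since the construction uses one coordinate to hide the minimizer and another to carry the objective of the level above.

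\end{document}
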